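\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\sgn}{sgn}

\title{Isotonic Regression in Near-Linear Time,\\ Uniformly over all $\ell_p$-norms and all Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for weighted $\ell_p$ Isotonic Regression on a directed acyclic graph with $n$ vertices and $m$ edges that runs in expected time $m\log^{O(1)}(n/\eps)$. This bound does not depend on $p$, on the weights, or on the observations. The output is the exact optimum after each term of the objective is rescaled by a factor between $1$ and $1+\eps$. It therefore has relative error at most $\eps$, and for $p>1$ it is accurate in every coordinate. For the limit $p\to\infty$, known as Strict Isotonic Regression, we give an exact deterministic algorithm that runs in time $O(m\log n+n\log^2 n)$, improving on $O(mn)$.
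\end{abstract}

\section{Introduction}

Let $G(V,E)$ be a directed acyclic graph (DAG). A vector is \emph{isotonic} if it never decreases along an edge, and we write
\[
\I_G=\{x\in\R^V \mid x_u\le x_v \text{ for all } (u,v)\in E\}.
\]
For observations $y\in\R^V$, weights $w_v>0$, and $p\in[1,\infty)$, an \emph{Isotonic Regression} of $y$ is a solution of
\begin{equation}\label{eq:main}
\min_{x\in\I_G}\ \norm{x-y}_{w,p}^p,\qquad\text{where}\quad \norm{z}_{w,p}^p=\sum_{v\in V}w_v^p|z_v|^p .
\end{equation}
This is the classical way to fit data under a monotonicity assumption~\cite{BBBB}. For $p>1$ the solution is unique, and we call it $\hat x_p$. The limit of $\hat x_p$ as $p\to\infty$ is the \emph{Strict Isotonic Regression}~\cite{StoutStrict}.

Kyng, Rao and Sachdeva~\cite{KRS} solved~\eqref{eq:main} to a small additive error in time roughly $|E|^{1.5}$. Progress on network flows~\cite{CKLPPS,Wice} has since made the time nearly linear, as long as the numbers involved have a limited range. But the terms of~\eqref{eq:main} can differ by exponential factors. They do so for $p=2$ if old observations are discounted geometrically, and for unit weights if $p$ is large. An approximation to the objective value then says nothing about most coordinates of the fit. We remove the restriction on the range.

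\subsection{Our Results}

Throughout, $n=|V|\ge2$, $m=|E|\ge n-1$, and there are no parallel edges. Arithmetic operations and comparisons on reals take unit time. For $1<p<\infty$ so do $\exp$ and $\ln$, which we need in order to take powers.

\textbf{$\ell_p$-norms, $p<\infty$.}
Our main result, Theorem~\ref{thm:main}, is a deterministic reduction to minimum cut problems with small integer capacities. With the recent flow algorithm of Wice~\cite{Wice}, it gives the following.

\begin{theorem}\label{thm:intro}
Given $G,y,w$, any $p\in[1,\infty)$, and $\eps\in(0,1]$, one can compute in expected time $m\log^{O(1)}(n/\eps)$ a vector $x$ that, for some $\lambda\in[1,1+\eps]^V$, exactly minimizes
\[
\sum_{v\in V}\lambda_v\,w_v^p\,|x_v-y_v|^p
\]
over $\I_G$. The constants in the running time are absolute.
\end{theorem}

This is a bound on the backward error. It controls both the objective and the individual coordinates.

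\begin{corollary}\label{cor:forward}
The vector $x$ of Theorem~\ref{thm:intro} satisfies $\norm{x-y}_{w,p}^p\le(1+\eps)\min_{z\in\I_G}\norm{z-y}_{w,p}^p$. If $p>1$, then also
\[
\max_{v\in V}|x_v-\hat x_p(v)|\le\frac{\eps}{4(p-1)}\Big(\max_v y_v-\min_v y_v\Big).
\]
\end{corollary}

\textbf{Strict Isotonic Regression.}
In the limit $p\to\infty$ our method needs no flows and makes no error.

\begin{theorem}\label{thm:strict}
Given $G,y,w$, the Strict Isotonic Regression can be computed exactly and deterministically in time $O(m\log n+n\log^2n)$.
\end{theorem}

\subsection{Detailed Comparison to Previous Results}

\textbf{$\ell_p$-norms, $p<\infty$.}
Normalize so that $y\in[0,1]^V$ and $w\in[1,W]^V$. Table~\ref{tab} lists the known bounds.

The main theorem of~\cite{KRS} achieves additive error $\delta$ in~\eqref{eq:main} in time $\widetilde O(m^{1.5}\log^2n\log(npW^p/\delta))$. Chen et al.~\cite[Theorem 10.15]{CKLPPS} achieve additive error $\exp(-\log^C m)$ in time $m^{1+o(1)}$, in a framework where all numbers are quasi-polynomially bounded. Corollary~\ref{cor:forward} gives additive error $\delta$ when $\eps\le\delta/(nW^p)$, and it is a much stronger guarantee. For example, with unit weights the constant vector $1/2$ has additive error at most $n2^{-p}$ in~\eqref{eq:main}, whatever the data.

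Accuracy in every coordinate is provided by the threshold methods of Hochbaum and Queyranne~\cite{HQ} and Stout~\cite{StoutPart,StoutL0}, which solve a sequence of minimum cut problems. Combined with~\cite{Wice}, they already take near-linear time when $p$ is fixed and $W$ is polynomial. We claim no speedup in that case. In general, their capacities have about $p\log(W/\eps)$ bits. For $p=n$, or for $W=2^n$, the resulting bound is no better than $mn$. One can instead use a strongly polynomial cut algorithm, at a cost of $O(mn)$~\cite{Orlin} or, for the networks that arise here, $n^{\omega+o(1)}$~\cite{DOSV}, where $\omega$ is the matrix multiplication exponent. We know of no earlier subquadratic bound for coordinatewise accuracy that holds for all $p$, or for all weights, on general DAGs.

Theorem~\ref{thm:intro} has two limitations. Unlike the strongly polynomial methods, it does not solve the unperturbed problem exactly. Also, its dependence on $\log(1/\eps)$ is polynomial, while that of~\cite{KRS} is linear.

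\begin{table}[t]
\caption{Bounds for general DAGs and $p<\infty$}\label{tab}
\begin{center}
\begin{tabular}{r|l|l}
 & \textbf{Time} & \textbf{Guarantee}\\ \hline
\cite{HQ} & $nm\log(n^2/m)$, plus univariate searches & every coordinate\\
thresholds and \cite{DOSV} & $n^{\omega+o(1)}\log(1/\eps)$ & every coordinate\\
\cite{KRS} & $m^{1.5}\log^2n\,(p\log W+\log(np/\eps))$ & objective, additive\\
\cite{CKLPPS} & $m^{1+o(1)}$, for quasi-polynomial $W$ and $1/\eps$ & objective, additive\\
thresholds and \cite{Wice} & $m\,(p\log(nW/\eps))^{O(1)}$ & every coordinate\\ \hline
\textbf{This paper} & $m\log^{O(1)}(n/\eps)$ & objective, relative; and\\
 & & every coordinate ($p>1$)
\end{tabular}
\end{center}
\end{table}

\textbf{Strict Isotonic Regression.}
Stout~\cite{StoutStrict} gave an algorithm with running time $O(\min(mn,n^\omega)+n^2\log n)$, and \cite{KRS} gave one with expected running time $O(mn)$. On sparse graphs, Theorem~\ref{thm:strict} saves a factor of $n/\log^2n$. It is within logarithmic factors of the expected $O(m)$ time that~\cite{KRS} need to find an arbitrary $\ell_\infty$ regression.

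\subsection{Overview of the Techniques and Contribution}

\textbf{$\ell_p$-norms, $p<\infty$.}
We start from the threshold method~\cite{HQ,StoutPart}. The vertices whose fitted value exceeds $t$ form a maximum-weight closure, where a vertex is weighted by the negated derivative of its loss at $t$. One finds this set by a minimum cut~\cite{Picard} and recurses on both sides. We show that each closure problem may be solved with a small relative error in every weight, and that these errors do not accumulate. We also choose the thresholds so that the recursion has depth $O(\log(n/\eps))$ on every input.

Our main contribution is a near-linear time algorithm for this relaxed closure problem with arbitrary real weights. As in the flow algorithms of Orlin~\cite{Orlin} and Dadush et al.~\cite{DOSV}, we pass from heavy scales to light ones. A scale may have few vertices, but they constrain one another through paths in the whole graph. Those papers track such paths with transitive closure data structures, which dominate their running times.

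We instead solve a scale in time nearly proportional to the part of the graph that its solution decides. That part is then deleted, which pays for the work. Since we do not know the solution in advance, we run a forward and a backward search from every vertex of the scale, each at a speed proportional to a price. A minimum cut in the explored graph tells us which prices to double. A potential argument shows that polylogarithmically many cuts suffice.

Doubling of this kind goes back to Clarkson~\cite{Clarkson}. Our analysis is related to congestion balancing~\cite{BPS} and to Assadi's streaming algorithm for matching~\cite{Assadi}. The searches share their work through a dynamic forest, as in the blocking flow algorithm of Sleator and Tarjan~\cite{ST}.

\textbf{Strict Isotonic Regression.}
As $p\to\infty$, each closure problem becomes lexicographic, and a greedy pass solves it. Every fitted value is the abscissa of a crossing among $2n$ lines. We locate these by slope selection~\cite{CSSS}, in the spirit of the parametric searches used for the optimal $\ell_\infty$ error~\cite{StoutInf}.

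\subsection{Further Applications}

The coordinatewise order on $n$ points in $\R^d$ can be represented by a DAG with auxiliary vertices, of size $n\log^{O(d)}n$ and computable in that time~\cite{StoutMulti}. Our recursion can carry these vertices along, giving them weight $0$ in every closure problem. Each set in the recursion contains all paths between its own vertices, so a split of it (Definition~\ref{def:split}) restricts to a split of its original points. Hence, for fixed $d$, Theorem~\ref{thm:intro} holds for point sets with running time $n\log^{O(1)}(n/\eps)$.

\smallskip\textbf{Organization.}
Section~\ref{sec:lp} states three ingredients and derives the main theorem from them. Section~\ref{sec:strict} treats Strict Isotonic Regression. Appendix~\ref{app:split} gives the closure algorithm. Appendix~\ref{app:cells} proves the other two ingredients and Corollary~\ref{cor:forward}.

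\section{Algorithms for $\ell_p$-norms, $p<\infty$}\label{sec:lp}

Set $\eta=\eps/21$ and $L=\log_2(n/\eta)$. The size of a minimum cut instance is its number of vertices plus its number of edges.

\begin{theorem}\label{thm:main}
Given $G,y,w$, $p\in[1,\infty)$ and $\eps\in(0,1]$, the algorithm \textsc{Isotonic} returns a minimizer over $\I_G$ of $\sum_v\lambda_vw_v^p|x_v-y_v|^p$, for some $\lambda\in[1,1+\eps]^V$. It solves directed minimum $s$-$t$ cut instances of total size $O(mL^6)$, whose capacities are integers of $O(L)$ bits. Apart from these calls, it is deterministic and takes time $O(mL^6)$.
\end{theorem}

Theorem~\ref{thm:intro} follows at once from this and the next result.

\begin{fact}[{\cite[Corollary 5.1]{Wice}}]\label{fact:flow}
In a directed graph with $n'$ vertices, $m'$ edges and integer capacities at most $U_0$, a minimum $s$-$t$ cut can be found by a Las Vegas algorithm in expected time $O(m'\log^{O(1)}(n'U_0))$.
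\end{fact}

This is our only use of~\cite{Wice}. With the algorithm of~\cite{Det} in its place, we get deterministic time $m^{1+o(1)}L^{O(1)}$.

Let $G[C]$ be the subgraph induced by $C\subseteq V$. A subset of $C$ is an \emph{upper set} of $C$ if no edge of $G[C]$ leaves it, and a \emph{lower set} of $C$ if no edge of $G[C]$ enters it. For a vector $b$, write $b(S)=\sum_{v\in S}b_v$ and $|b|(S)=\sum_{v\in S}|b_v|$.

\begin{definition}\label{def:split}
A vector $b$ is an \emph{$\eta$-floor} for $C$ if $b(D)\ge-\eta|b|(D)$ for every lower set $D$ of $C$. It is an \emph{$\eta$-ceiling} for $C$ if $b(Z)\le\eta|b|(Z)$ for every upper set $Z$ of $C$. An \emph{$\eta$-split} of $C$ for $b$ is an upper set $U$ of $C$ such that $b$ is an $\eta$-floor for $U$ and an $\eta$-ceiling for $C\setminus U$.
\end{definition}

A $0$-split is an upper set of maximum weight. In an $\eta$-split, the error on each set is measured against the weight of that same set, however light it is. The following is our main technical result, proved in Appendix~\ref{app:split}.

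\begin{theorem}\label{thm:split}
Let $\mu=|C|+2|E(G[C])|$. For any $b\in\R^C$, the algorithm \textsc{Split} returns an $\eta$-split of $C$ for $b$. It solves minimum cut instances of total size $O(\mu L^5)$ with $O(L)$-bit integer capacities, and takes $O(\mu L^5)$ further time.
\end{theorem}

We apply it to the \emph{pulls} at a threshold $t$, defined by
\[
b^t_v=w_v^p\,\sgn(y_v-t)\,|y_v-t|^{p-1}.
\]
Thus $-p\,b_v^t$ is the derivative of $w_v^p|t-y_v|^p$, wherever that derivative exists. A \emph{cell} is a triple $(C,\alpha,\beta)$ with $\alpha<\beta$, such that $b^\alpha$ is an $\eta$-floor and $b^\beta$ is an $\eta$-ceiling for $C$.

\begin{lemma}\label{lem:cell}
If $(C,\alpha,\beta)$ is a cell, $\tau\in(\alpha,\beta)$, and $U$ is an $\eta$-split of $C$ for $b^\tau$, then $(C\setminus U,\alpha,\tau)$ and $(U,\tau,\beta)$ are cells.
\end{lemma}
\begin{proof}
The conditions at $\tau$ are the definition of a split. The conditions at $\alpha$ and $\beta$ are inherited, because lower sets of $C\setminus U$ are lower sets of $C$, and upper sets of $U$ are upper sets of $C$.
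\end{proof}

We stop dividing a cell once its pulls keep nearly the same proportions across its interval.

\begin{definition}
For $p=1$, a cell $(C,\alpha,\beta)$ is \emph{flat} if $[\alpha,\beta]$ contains exactly one element of $\{y_v:v\in V\}$, and this element is neither $\alpha$ nor $\beta$. For $p>1$, it is \emph{flat} if no $v\in C$ has $y_v\in(\alpha,\beta)$, and for all $u,v\in C$ the function $t\mapsto|b_u^t|/|b_v^t|$ on $(\alpha,\beta)$ is always at most $\eta/n$, or is always at least $n/\eta$, or varies by a factor of at most $e^\eta$.
\end{definition}

The next two lemmas are proved in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:pivot}
After $y$ has been sorted, the routine \textsc{Pivot} takes time $O(|C|\log n)$ on a cell $(C,\alpha,\beta)$ of Algorithm 1. It either reports, correctly, that the cell is flat, or returns some $\tau\in(\alpha,\beta)$. With these thresholds the recursion has depth $O(L)$.
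\end{lemma}

\begin{lemma}\label{lem:flat}
Given a flat cell $(C,\alpha,\beta)$, the routine \textsc{Finish} takes time linear in the size of $G[C]$. It returns a vector in $[\alpha,\beta]^C$ that minimizes $\sum_{v\in C}\lambda_vw_v^p|x_v-y_v|^p$ over $\I_{G[C]}$, for some $\lambda\in[1-7\eta,1+7\eta]^C$.
\end{lemma}

\begin{mdframed}
\textbf{Algorithm 1:} \textsc{Isotonic}. Run the following on $(C,\alpha,\beta)=(V,\ \min_vy_v-1,\ \max_vy_v+1)$.
\begin{enumerate}
\item If $C=\emptyset$, return. Otherwise call \textsc{Pivot}$(C,\alpha,\beta)$.
\item If the cell is reported flat, set $x|_C\gets\textsc{Finish}(C,\alpha,\beta)$ and return.
\item Otherwise let $\tau$ be the threshold returned, and let $U\gets\textsc{Split}(C,b^\tau)$.
\item Recurse on $(C\setminus U,\alpha,\tau)$ and on $(U,\tau,\beta)$.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first triple is a cell, since all pulls are positive at its left end and negative at its right end. By Lemma~\ref{lem:cell}, all later triples are cells. The leaves of the recursion partition $V$.

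Suppose the ends of an edge $(u,v)$ are separated by a split $U$ at threshold $\tau$. Then $u\notin U$ and $v\in U$, so $x_u\le\tau\le x_v$. Edges within a leaf are respected by Lemma~\ref{lem:flat}. Hence $x\in\I_G$.

Combine the multipliers of the leaves into one vector $\lambda$. Any $x'\in\I_G$ is isotonic on each leaf, so on each leaf its $\lambda$-weighted loss is at least that of $x$. Thus $x$ is a minimizer. Since $(1+7\eta)/(1-7\eta)\le1+\eps$, dividing $\lambda$ by $1-7\eta$ places it in $[1,1+\eps]^V$.

The cells at one depth are disjoint, so their values of $\mu$ sum to $O(m)$. The resource bounds follow from Theorem~\ref{thm:split} and Lemmas~\ref{lem:pivot} and~\ref{lem:flat}.
\end{proof}

\section{Algorithms for Strict Isotonic Regression}\label{sec:strict}

A \emph{crossing} in a set of lines is a pair of non-parallel lines. It is located at the abscissa where they meet.

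\begin{fact}[Slope selection~\cite{CSSS}]\label{fact:slope}
Given $k$ non-vertical lines and an open interval, one can count the crossings located in the interval, and find their median location, in deterministic time $O(k\log k)$.
\end{fact}

Here counting is inversion counting, the median is found by selection by rank, and degeneracies are handled by the usual symbolic perturbation.

Give each vertex $v$ the two lines $t\mapsto\pm w_v(t-y_v)$, which cross at $y_v$. Call $t$ \emph{generic} if no crossing among all these lines is located at $t$. The \emph{key} of $v$ at $t$ is $w_v|y_v-t|$. At a generic $t$ all keys are positive, and vertices whose pulls have opposite signs have different keys.

The routine \textsc{Greedy}$(C,t)$ visits the vertices of $C$ in order of decreasing key, skipping those already marked. If the current vertex $v$ has $y_v>t$, it marks as \emph{high} every unmarked vertex that $v$ reaches in $G[C]$, including $v$. Otherwise it marks as \emph{low} every unmarked vertex that reaches $v$. It returns the set $U$ of high vertices.

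\begin{lemma}\label{lem:greedy}
For generic $t$, \textsc{Greedy}$(C,t)$ takes time $O(|C|\log n+|E(G[C])|)$. For all sufficiently large $p$, its output is a $0$-split of $C$ for $b^t$.
\end{lemma}
\begin{proof}
By induction, the high vertices always form an upper set of $C$ and the low vertices a lower set. So a search never needs to continue past a marked vertex, which gives the time bound.

Let $D$ be a nonempty lower set of $U$. Consider the first visit that marks a vertex of $D$, and let $v$ be the vertex visited. Then $y_v>t$, and $v$ reaches $D$ by a path in $U$, so $v\in D$. All of $D$ was unmarked before this visit, so $v$ has the largest key in $D$. Every vertex of $D$ with negative pull therefore has a strictly smaller key. Since $|b_u^t|=w_u\,(w_u|y_u-t|)^{p-1}$, we get $b^t(D)>0$ for large $p$. Upper sets of $C\setminus U$ are handled symmetrically.
\end{proof}

Let $\xi>0$ be less than half the distance between any two distinct crossing locations. If $\tau$ is a crossing location, then $\tau\pm\xi$ are generic. Two lines can be compared there using only their values at $\tau$ and their slopes. So the next algorithm never needs the value of $\xi$, and its output does not depend on $\xi$. Likewise, it can treat the initial $\alpha$ and $\beta$ as infinite.

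\begin{mdframed}
\textbf{Algorithm 2:} \textsc{Strict}. Run the following on $(V,\alpha,\beta)$, where $(\alpha,\beta)$ contains all crossings.
\begin{enumerate}
\item If $C=\emptyset$, return. Otherwise let $\tau$ be the median location of the crossings in $(\alpha,\beta)$ among the lines of $C$.
\item Let $U\gets\textsc{Greedy}(C,\tau-\xi)$ and $U'\gets\textsc{Greedy}(U,\tau+\xi)$.
\item Set $x_v\gets\tau$ for all $v\in U\setminus U'$.
\item Recurse on $(C\setminus U,\alpha,\tau-\xi)$ and on $(U',\tau+\xi,\beta)$.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Take $\eta=0$ in the definition of a cell. By Lemmas~\ref{lem:cell} and~\ref{lem:greedy}, each triple in the recursion is a cell for all large $p$, and so is each triple $(U\setminus U',\tau-\xi,\tau+\xi)$.

We first check that step 1 finds a crossing. If it did not, the signs of the pulls in $C$ and the order of the keys would be constant on $[\alpha,\beta]$, as $\alpha$ and $\beta$ are generic. For large $p$, both $b^\alpha(C)$ and $b^\beta(C)$ would then be nonzero, with the sign of the pull at a vertex of largest key. But a cell has $b^\alpha(C)\ge0\ge b^\beta(C)$.

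Each recursive call has at most half as many crossings as its parent, so the depth is $O(\log n)$. The calls at one depth take time $O(m+n\log n)$ in total.

For correctness, fix $\xi$ and take $p$ large. Let $C_0=U\setminus U'$ be a nonempty set labeled in step 3, and let $z$ be the $\ell_p$ regression on $G[C_0]$ alone. Let $t$ be the largest value of $z$, attained on the upper set $Z$ of $C_0$. Lowering $z$ slightly on $Z$ keeps it isotonic, so $b^t(Z)\ge0$. Also $b^{\tau+\xi}(Z)\le0$, and pulls decrease strictly with the threshold. Hence $t\le\tau+\xi$. Symmetrically, $z\ge\tau-\xi$.

Every edge between two labeled sets goes from a smaller label to a larger one, and distinct labels differ by more than $2\xi$. So the separate regressions together form an isotonic vector, which must be $\hat x_p$. Thus $\max_v|\hat x_p(v)-x_v|\le\xi$ for all large $p$. Since $\xi$ can be arbitrarily small, $\hat x_p\to x$.
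\end{proof}

\appendix

\section{Computing Splits for Real Weights}\label{app:split}

\subsection{Definitions}

Fix a set $R\subseteq C$ and a set $T\subseteq R$ of $k\ge1$ \emph{terminals}. The terminals have integer weights $c_v$ of $O(L)$ bits. We assume access to the in-lists and out-lists of $G[R]$, but we will read only part of them.

For $X\subseteq R$, let $\Up_R(X)$ be the set of vertices reachable from $X$ in $G[R]$, and let $\Down_R(X)$ be the set of vertices that reach $X$. Both contain $X$. Let $\vol(S)=\sum_{v\in S}(1+\deg v)$, with total degrees taken in $G[C]$, so that $\vol(C)=\mu$. For $X\subseteq T$, write $\bar X=T\setminus X$ and
\[
\cost(X)=\vol(\Up_R(X))+\vol(\Down_R(\bar X)).
\]
This measures the part of the graph that is decided once we place $X$ inside an upper set and $\bar X$ outside it.

A set $X\subseteq T$ \emph{respects} a relation $Q\subseteq T\times T$ if $Q$ has no pair in $X\times\bar X$. Let $\opt(Q)$ be the largest value of $c(X)$ over such sets. Let $P$ be the reachability relation of $G[R]$, restricted to $T$. The sets that respect $P$ are exactly the intersections of $T$ with upper sets of $R$. For such a set $X$, the sets $\Up_R(X)$ and $\Down_R(\bar X)$ are disjoint, so $\cost(X)\le\mu$.

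We recall Picard's reduction~\cite{Picard}. Given a digraph with vertex weights $c$, give its edges infinite capacity. Join a source to each vertex with $c_v>0$, and join each vertex with $c_v<0$ to a sink, using capacity $|c_v|$. The source side of a minimum cut gives an upper set of maximum weight. This weight is $\sum_v\max(c_v,0)$ minus the value of a maximum flow. For computing the cut, capacity $1+\norm{c}_1$ can stand in for infinity.

\subsection{Shared Searches}

Each terminal has a \emph{forward search} and a \emph{backward search}. The forward searches share a record of which edges are \emph{scanned} and which vertices are \emph{done}. They also share a rooted forest on the vertices that are not done. Initially nothing is scanned or done, and the forest has no edges.

The forward search of $u$ is \emph{finished} when $u$ is done. Until then, one \emph{step} of it finds the root $z$ of the tree containing $u$, and proceeds as follows.
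\begin{itemize}
\item If $z$ has an unscanned out-edge $(z,z')$, scan it. If $z'$ is not done, make $z'$ the parent of $z$.
\item Otherwise, mark $z$ as done and detach all its children.
\end{itemize}
Backward searches do the same in the reversed graph, with a separate record and forest.

Let $H$ consist of $T$ and all edges scanned so far in either direction, with their endpoints and original orientations. Let $P_H$ be its reachability relation on $T$. Let $A$ and $B$ be the sets of terminals whose forward and backward searches, respectively, are unfinished. These two sets only shrink. We say that $X\subseteq T$ \emph{needs} the forward searches of $X$ and the backward searches of $\bar X$.

\begin{lemma}\label{lem:search}
A step takes amortized time $O(\log n)$. At all times:
\begin{enumerate}
\item[(i)] $P_H\subseteq P\subseteq P_H\cup(A\times B)$;
\item[(ii)] for every $X\subseteq T$, the searches needed by $X$ have taken at most $\cost(X)$ steps in total.
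\end{enumerate}
\end{lemma}
\begin{proof}
Consider the forward searches. Parent pointers follow edges of a DAG, so they do form a forest. We store it in dynamic trees~\cite{ST}, creating a node only when its vertex is first touched. Each detachment is charged to the step that made the link. This gives the time bound.

Every scanned out-edge of a vertex leads to its parent or to a done vertex. So when a root becomes done, all its out-edges are scanned and lead to done vertices. Hence, if $u\notin A$, every path from $u$ lies in $H$. Symmetrically, if $v\notin B$, every path to $v$ lies in $H$. This proves (i).

A step of the forward search of $u$ marks a vertex of $\Up_R(\{u\})$ or scans an out-edge of such a vertex. No forward search repeats that action. The same holds for backward searches, which proves (ii).
\end{proof}

\subsection{A Local Algorithm for Closure}

Each search has an integer \emph{price}. Let $\pi(X)$ be the total price of the unfinished searches that $X$ needs.

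\begin{mdframed}
\textbf{Algorithm 3:} \textsc{Local}$(R,T,c,r,\Delta)$, with a budget $r\ge k$ and a tolerance $\Delta\ge k$.
\begin{enumerate}
\item Start all searches afresh. Set $\Gamma\gets k\norm{c}_1$ and $N\gets16\lceil\log_2(4k)\rceil$.
\item While $\Gamma\ge8\Delta$, run a \emph{phase}: set every price to $\lceil\Gamma/k\rceil$, perform $N$ \emph{rounds} of (a)--(c), and then set $\Gamma\gets3\Gamma/4$.
\begin{enumerate}
\item Advance each search by $\lceil 8r\cdot(\text{its price})/\Gamma\rceil$ steps, or until it is finished.
\item Find $X$ that maximizes $c(X)-\pi(X)$ among the sets that respect $P_H$.
\item If $\pi(X)\le2\Gamma$, double the price of every unfinished search that $X$ needs.
\end{enumerate}
\item Let $Q\gets P_H\cup(A\times B)$. If $\opt(P_H)-\opt(Q)\le8\Delta$, return a set attaining $\opt(Q)$. Otherwise fail.
\end{enumerate}
\end{mdframed}

Step 3 compares two extremes: that no undiscovered path exists, and that every path not yet ruled out exists.

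\begin{lemma}\label{lem:local}
\textsc{Local} has the following properties.
\begin{enumerate}
\item[(i)] It solves minimum cut instances of total size $O(rL^5)$ with $O(L)$-bit integer capacities, and takes $O(rL^5)$ further time.
\item[(ii)] If it returns $X$, then $X$ respects $P$ and $c(X)\ge\opt(P)-8\Delta$.
\item[(iii)] It does not fail if some $X^\circ$ respects $P$ and has $c(X^\circ)\ge\opt(P)-\Delta$ and $\cost(X^\circ)\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) There are $O(L)$ phases, and so $O(L^2)$ rounds. During a phase $\Gamma\ge k$, so each price starts at no more than $2\Gamma/k$. A price is doubled only when it is at most $2\Gamma$. Hence
\begin{equation}\label{eq:price}
\text{no price ever exceeds }4\Gamma\text{ during a phase.}
\end{equation}
The $2k$ prices sum to at most $4\Gamma$ at the start of a phase, and each round adds at most $2\Gamma$. A round therefore takes at most $2k+8r(4+2N)=O(rL)$ steps. Over the whole call there are $O(rL^3)$ steps, and this also bounds the size of $H$.

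The function $c(X)-\pi(X)$ is a constant plus a sum of integer weights over $X$. So step (b) is one minimum cut on $H$, with weight $0$ on the non-terminals. To compute $\opt(Q)$, add to $H$ one vertex of weight $0$, with edges from all of $A$ and to all of $B$. In total there are $O(L^2)$ instances, each of size $O(rL^3)$. By~\eqref{eq:price}, their capacities have $O(L)$ bits.

(ii) By Lemma~\ref{lem:search}(i), $P_H\subseteq P\subseteq Q$. So $X$ respects $P$, and $c(X)\ge\opt(P_H)-8\Delta\ge\opt(P)-8\Delta$.

(iii) Fix an execution, and let $Q$ be the relation it forms in step 3. We analyze the whole execution using one flow defined from this final relation. Take an acyclic maximum flow in Picard's network for the digraph $(T,Q)$. Let $f$ be its restriction to $Q$, extended by zero to $T\times T$, and let $d_v$ be the net outflow of $f$ at $v$. The flow has value at most $\norm{c}_1$, and it decomposes into paths that use fewer than $k$ pairs of $Q$ each. Together with Picard's formula, this gives
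\[
f(T\times T)\le k\norm{c}_1,\qquad \sum_{v\in T}\max(c_v-d_v,0)=\opt(Q).
\]
Writing $c=(c-d)+d$, we obtain for every $X\subseteq T$
\[
c(X)\le\opt(Q)+f(X\times\bar X)-f(\bar X\times X).
\]

Now consider any moment of the execution, with the values of $H,A,B$ at that moment. Put
\[
\Phi=f(A\times B),\qquad \phi(X)=f\big((A\times B)\cap(\bar X\times X)\big).
\]
Since $A$ and $B$ only shrink, Lemma~\ref{lem:search}(i) gives $Q\subseteq P\cup(A\times B)\subseteq P_H\cup(A\times B)$. If $X$ respects $P_H$, every pair of $Q$ in $X\times\bar X$ therefore lies in $A\times B$. So $f(X\times\bar X)\le\Phi-\phi(X)$. Also $f(\bar X\times X)\ge\phi(X)$, and hence
\begin{equation}\label{eq:key}
c(X)\le\opt(Q)+\Phi-2\phi(X)\qquad\text{for every $X$ that respects }P_H .
\end{equation}

We claim that $\Phi\le\Gamma$ whenever the loop condition in step 2 is tested. At the last test, the claim and~\eqref{eq:key} give $\opt(P_H)\le\opt(Q)+8\Delta$, which proves (iii).

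The claim holds at the first test. Suppose it holds at the start of a phase. Then $\Phi\le\Gamma$ throughout the phase, since $\Phi$ never increases. Consider a round. Every search that is unfinished after step (a) has just taken its full number of steps. So Lemma~\ref{lem:search}(ii) gives $8r\,\pi(X^\circ)/\Gamma\le\cost(X^\circ)\le r$, that is, $\pi(X^\circ)\le\Gamma/8$. The set $X^\circ$ is a candidate in step (b). The set $X$ chosen there thus satisfies
\[
c(X)-\pi(X)\ \ge\ \opt(P)-\Delta-\Gamma/8\ \ge\ \opt(Q)-\Gamma/4 .
\]
Combining this with~\eqref{eq:key},
\[
\pi(X)+2\phi(X)\le\Phi+\Gamma/4\le5\Gamma/4 .
\]
So in every round the doubling in step (c) takes place, and $\phi(X)\le5\Gamma/8$.

Let $A'\times B'$ be the value of $A\times B$ at the end of the phase, and suppose that $f(A'\times B')>3\Gamma/4$. In every round, more than $\Gamma/8$ of this flow lies on pairs $(u,v)\in A'\times B'$ outside $\bar X\times X$. Such a pair has $u\in X$ or $v\in\bar X$. So the round doubles the price of the forward search of $u$ or of the backward search of $v$. Since $f(A'\times B')\le\Gamma$, by averaging some pair is affected in more than $N/8$ rounds. One of its two prices is then doubled more than $N/16$ times, and ends above $(\Gamma/k)\cdot4k=4\Gamma$. This contradicts~\eqref{eq:price}. Hence $\Phi\le3\Gamma/4$ at the end of the phase, and the claim follows.
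\end{proof}

\subsection{Combining the Scales}

Let $J=\lceil\log_2\mu\rceil$, $\Delta_j=n\,16^{J-j}$, and $\Lambda=20n\,16^J/\eta$. Note that $\log\Lambda=O(L)$. We pair larger budgets with smaller tolerances. This lets the final output serve as the set $X^\circ$ when we bound the running time.

\begin{mdframed}
\textbf{Algorithm 4:} \textsc{Split}$(C,b)$. Set $R\gets C$. While $b$ is nonzero somewhere on $R$, run a \emph{stage}:
\begin{enumerate}
\item Set $M\gets\max_{v\in R}|b_v|$, $q\gets M/\Lambda^2$, and $T\gets\{v\in R:|b_v|\ge q\}$. For $v\in T$, let $c_v$ be $b_v/q$ rounded toward zero.
\item For $j=\lceil\log_2|T|\rceil,\dots,J$, call \textsc{Local}$(R,T,c,2^j,\Delta_j)$, and stop at the first call that returns a set $X$.
\item Let $F\gets\{v\in T:|b_v|>M/\Lambda\}$. \emph{Accept} $\Up_R(F\cap X)$ and \emph{reject} $\Down_R(F\setminus X)$. Delete both sets from $R$.
\end{enumerate}
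After the last stage, return the set $U$ of all vertices of $C$ that were not rejected.
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The call with $j=J$ cannot fail, by Lemma~\ref{lem:local}(iii) and the bound $\cost(X^\circ)\le\mu$. The two sets in step 3 are disjoint, because $X$ respects $P$. By induction, the accepted vertices always form an upper set of $C$, and the rejected vertices a lower set. So $U$ is an upper set of $C$.

We index the quantities of stage $i$ by $i$, where $R_i$ is the set at the start of the stage and $j_i$ is the index of the successful call. Stage $i$ deletes $F_i$, so $M_{i+1}\le M_i/\Lambda$.

\emph{The output is nearly optimal at every scale.}
Let $z_i$ be the largest $b$-weight of an upper set of $R_i$. Rounding gives
\begin{equation}\label{eq:round}
|b(S)-q_i\,c_i(S\cap T_i)|\le nq_i\qquad\text{for all }S\subseteq R_i .
\end{equation}
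Let $S_i=\Up_{R_i}(X_i)$, so that $S_i\cap T_i=X_i$. By Lemma~\ref{lem:local}(ii) and~\eqref{eq:round},
\[
b(S_i)\ge z_i-q_i(8\Delta_{j_i}+2n)\ge z_i-10q_i\Delta_{j_i}.
\]
Let $Y_i$ be the set accepted in stage $i$. The set $S_i$ contains $Y_i$, avoids the set rejected in stage $i$, and meets $R_{i+1}$ in an upper set of $R_{i+1}$. Hence $b(Y_i)+z_{i+1}\ge z_i-10q_i\Delta_{j_i}$. After the last stage, $b$ vanishes on $R$. Summing over the stages from $i$ onward gives
\begin{equation}\label{eq:near}
b(U\cap R_i)\ \ge\ z_i-10\sum_{l\ge i}q_l\Delta_{j_l}\ \ge\ z_i-11q_i\Delta_{j_i}\ \ge\ z_i-\eta M_i/\Lambda .
\end{equation}
For the second inequality, the stages $l>i$ contribute at most $10n16^J\cdot2q_i/\Lambda\le q_i$. The third holds because $11n16^J\le\eta\Lambda$.

\emph{Correctness.}
Let $D$ be a lower set of $U$. If no vertex of $D$ is ever deleted, then $b(D)=0$. Otherwise let $i$ be the first stage that deletes a vertex of $D$, so that $D\subseteq R_i$. That vertex is reached from some $u\in F_i\cap X_i$ by a path of accepted vertices. Hence $u\in D$, and $|b|(D)>M_i/\Lambda$. The set $(U\cap R_i)\setminus D$ is an upper set of $R_i$, so its weight is at most $z_i$. By~\eqref{eq:near},
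\[
b(D)\ge-\eta M_i/\Lambda\ge-\eta|b|(D).
\]

Now let $Z$ be a nonempty upper set of $C\setminus U$, and let $i$ be the first stage that deletes a vertex of $Z$. In the same way, $Z\subseteq R_i$, and $Z$ contains a vertex of $F_i\setminus X_i$. The set $(U\cap R_i)\cup Z$ is an upper set of $R_i$, so $b(Z)\le\eta M_i/\Lambda\le\eta|b|(Z)$. Thus $U$ is an $\eta$-split.

\emph{Running time.}
Let $X_i^\circ=U\cap T_i$, which respects $P_i$. By~\eqref{eq:round} and~\eqref{eq:near},
\[
c_i(X_i^\circ)\ge\opt(P_i)-11\Delta_{j_i}-2n\ge\opt(P_i)-\Delta_{j_i-1}.
\]
If stage $i$ made a call with index $j_i-1$, that call failed, so Lemma~\ref{lem:local}(iii) gives $\cost(X_i^\circ)>2^{j_i-1}$. If it made no such call, then $\cost(X_i^\circ)\ge|T_i|>2^{j_i-1}$. In both cases, the budgets used in stage $i$ sum to at most $4\cost(X_i^\circ)$.

Every vertex of $T_i$ has $|b_v|>M_i/\Lambda^3$, so it is deleted by the end of stage $i+2$. By then $X_i^\circ$ has been accepted and $T_i\setminus X_i^\circ$ has been rejected. The accepted vertices form an upper set and the rejected vertices a lower set. So every vertex counted in $\cost(X_i^\circ)$ is deleted in stage $i$, $i+1$ or $i+2$. Consequently $\sum_i\cost(X_i^\circ)\le3\mu$, and all budgets sum to at most $12\mu$. Lemma~\ref{lem:local}(i) now bounds the total cost of the calls to \textsc{Local}.

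For the remaining work, keep $R$ in a doubly linked list sorted by $|b_v|$, and keep the adjacency lists doubly linked. Step 1 takes time $O(|T_i|L)$, with rounding done by binary search, and $\sum_i|T_i|\le3\mu$. Step 3 takes time linear in $|T_i|$ plus the volume deleted.
\end{proof}

\section{Flat Cells and Error Bounds}\label{app:cells}

\subsection{Choosing Thresholds}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
For $p=1$, \textsc{Pivot} considers the distinct observed values in $(\alpha,\beta)$. If there is just one, the cell is flat. Otherwise it returns the midpoint of two consecutive values that divides them as evenly as possible. The depth is $O(\log n)$.

Now let $p>1$. Put $K=n/\eta$, $\kappa=K^{1/(p-1)}$ and $\sigma_v=w_v^{p/(p-1)}$, so that $|b_v^t|=(\sigma_v|t-y_v|)^{p-1}$. Consider the set of lines
\[
t\mapsto\pm\sigma_v(t-y_v),\qquad t\mapsto\pm\kappa\sigma_v(t-y_v),\qquad v\in C .
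\]
If they have crossings in $(\alpha,\beta)$, \textsc{Pivot} returns the median location, using Fact~\ref{fact:slope}. Each child has at most half as many crossings. So after $O(\log n)$ levels a cell has none, and neither do its descendants.

Suppose there are no crossings in $(\alpha,\beta)$. Then no $v\in C$ has $y_v\in(\alpha,\beta)$. Moreover, for all $u,v\in C$, the signs of $|b_u^t|-|b_v^t|$ and of $|b_u^t|-K|b_v^t|$ are constant on $(\alpha,\beta)$. Sort $C$ as $v_1,v_2,\dots$ by decreasing $|b_v^t|$, breaking ties in a fixed way. Call a pair $i<j$ \emph{close} if $|b_{v_i}^t|<K|b_{v_j}^t|$. The order and the closeness of two vertices are the same in every descendant that contains both.

For a close pair, let
\[
g_{ij}(t)=\ln\frac{|b_{v_i}^t|}{|b_{v_j}^t|}=\text{const}+(p-1)\ln\left|\frac{t-y_{v_i}}{t-y_{v_j}}\right| .
\]
On $(\alpha,\beta)$ this function is continuous and monotone, with values in $[0,\ln K)$. Let $\psi_{ij}$ be its total variation there. Let $\Psi$ be the sum of $\psi_{i,i+1}$ over the consecutive pairs that are close, so that $\Psi\le n\ln K$.

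If $i<j$ is close, then so is every consecutive pair between them, and $\psi_{ij}\le\sum_{l=i}^{j-1}\psi_{l,l+1}$. This has two consequences. First, removing vertices from $C$ cannot increase $\Psi$. Second, if $\Psi\le\eta$ then the cell is flat, and \textsc{Pivot} reports this.

Otherwise, for each close consecutive pair with $\psi_{i,i+1}>0$, let $\tau_i\in(\alpha,\beta)$ be the point that halves the variation of $g_{i,i+1}$. Finding it takes a square root and a linear equation. \textsc{Pivot} returns a weighted median $\tau$ of the $\tau_i$, with weights $\psi_{i,i+1}$. The pairs with $\tau_i\ge\tau$ account for at least half of $\Psi$, and each keeps at most half of its variation on $(\alpha,\tau)$. The same holds for the pairs with $\tau_i\le\tau$ on $(\tau,\beta)$. So the value of $\Psi$ in each child is at most $3/4$ of that in the parent. After $O(\log(n\ln K/\eta))=O(L)$ further levels, $\Psi\le\eta$.

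Each call takes time $O(|C|\log n)$, for sorting and slope selection.
\end{proof}

\subsection{Solving a Flat Cell}

The next lemma turns the two one-sided conditions of a cell into a single certificate of optimality.

\begin{lemma}\label{lem:hoffman}
Let $d^-\le d^+$ be vectors in $\R^C$. Suppose that $d^-(Z)\le0$ for every upper set $Z$ of $C$, and $d^+(D)\ge0$ for every lower set $D$ of $C$. Then there is a vector $d$ with $d^-\le d\le d^+$ such that $\sum_vd_v(x'_v-t)\le0$ for all $x'\in\I_{G[C]}$ and $t\in\R$.
\end{lemma}
\begin{proof}
Give the edges of $G[C]$ the flow bounds $[0,\infty)$. Add a new vertex, with an edge to each $v$ that has bounds $[d_v^-,d_v^+]$. By Hoffman's theorem~\cite{Hoffman}, a circulation exists if, for every vertex set, the lower bounds on entering edges sum to at most the upper bounds on leaving edges. This is automatic if an edge of $G[C]$ leaves the set. The other sets are the upper sets $Z$ and the complements of the lower sets $D$. For these, the condition is our hypothesis.

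Let $f$ be the circulation, and let $d_v$ be its value on the new edge into $v$. Then $\sum_vd_v=0$, and $\sum_vd_vx'_v=\sum_{(u,v)\in E(G[C])}f_{uv}(x'_u-x'_v)\le0$.
\end{proof}

Suppose that, for each $v$, the number $-p\,d_v$ is a subgradient at $t$ of $s\mapsto\lambda_vw_v^p|s-y_v|^p$. By convexity and Lemma~\ref{lem:hoffman}, the constant vector $t$ then minimizes the $\lambda$-weighted loss over $\I_{G[C]}$.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
\emph{The case $p=1$.} \textsc{Finish} returns the constant $t$, the only observed value in $(\alpha,\beta)$. Apply Lemma~\ref{lem:hoffman} with $d^-=b^\beta-\eta w$ and $d^+=b^\alpha+\eta w$. If $y_v\ne t$, then $b_v^\alpha=b_v^\beta=b_v^t$, so $d_v=\lambda_vb_v^t$ with $|\lambda_v-1|\le\eta$. If $y_v=t$, then $|d_v|\le(1+\eta)w_v$, and we take $\lambda_v=1+\eta$. In both cases $-d_v$ is a subgradient as required.

\emph{The case $p>1$.} Let $C_\alpha$ be the largest lower set of $C$ on which $y=\alpha$. Let $C_\beta$ be the largest upper set of $C$ on which $y=\beta$. Two graph searches find them. \textsc{Finish} assigns $\alpha$ to $C_\alpha$, $\beta$ to $C_\beta$, and $t=(\alpha+\beta)/2$ to the remaining set $C_0$. This vector is isotonic, and it has zero loss on $C_\alpha\cup C_\beta$, where we take $\lambda_v=1$. It remains to show that the constant $t$ is optimal on $G[C_0]$ for suitable multipliers.

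We claim that for every nonempty $S\subseteq C$ and every $s\in(\alpha,\beta)$,
\begin{equation}\label{eq:transfer}
\left|\frac{b^s(S)}{|b^s|(S)}-\frac{b^t(S)}{|b^t|(S)}\right|\le6\eta .
\end{equation}
Choose $u\in S$ that maximizes $|b_u^t|$, and define $\rho^s\in\R^S$ by $\rho_v^s=b_v^s/|b_u^s|$. The sign of $\rho^s_v$ does not depend on $s$, and $|\rho_v^t|\le1$. By flatness, each $v$ has $|\rho_v^s-\rho_v^t|\le\eta/n$ or $|\rho_v^s-\rho_v^t|\le(e^\eta-1)|\rho_v^t|\le2\eta|\rho_v^t|$. Since $\norm{\rho^t}_1\ge1$, we get $\norm{\rho^s-\rho^t}_1\le3\eta\norm{\rho^t}_1$. After scaling both vectors to unit $\ell_1$ norm, they are within $6\eta$ of each other in that norm. This proves~\eqref{eq:transfer}.

Let $D$ be a nonempty lower set of $C_0$. No edge of $G[C]$ leaves $C_\beta$, so $D\cup C_\alpha$ is a lower set of $C$. Since $b^\alpha$ vanishes on $C_\alpha$, the floor condition gives $b^\alpha(D)\ge-\eta|b^\alpha|(D)$. By the maximality of $C_\alpha$, some $v\in D$ has $y_v\ne\alpha$, so $|b^\alpha|(D)>0$. Pulls are continuous for $p>1$, so we may let $s\to\alpha$ in~\eqref{eq:transfer}. This gives $b^t(D)\ge-7\eta|b^t|(D)$. Symmetrically, $b^t(Z)\le7\eta|b^t|(Z)$ for every upper set $Z$ of $C_0$.

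Now apply Lemma~\ref{lem:hoffman} to $C_0$, with $d^\pm=b^t\pm7\eta|b^t|$. It yields $d_v=\lambda_vb_v^t$ with $|\lambda_v-1|\le7\eta$. Then $-p\,d_v$ is the derivative at $t$ of the $\lambda$-weighted loss of $v$, as required.
\end{proof}

\subsection{From Weights to Coordinates}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
The $\lambda$-weighted loss of any vector is between $1$ and $1+\eps$ times its original loss. This gives the first statement.

Let $p>1$ and $\hat x=\hat x_p$. If $y$ is constant, then $x=\hat x=y$. Otherwise shift and rescale so that $\min_vy_v=0$ and $\max_vy_v=1$. Suppose that some vertex $u$ has $s=\hat x_u<x_u=t$, and let
\[
S=\{v:\hat x_v\le s\text{ and }x_v\ge t\}.
\]
An edge $(v,v')$ that leaves $S$ has $x_{v'}\ge t$, and so $\hat x_{v'}>s\ge\hat x_v$. Thus $\hat x$ stays isotonic when it is raised slightly on $S$. Similarly, $x$ stays isotonic when it is lowered slightly on $S$. Both vectors are optimal for their objectives, and pulls decrease with the threshold. Hence
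\[
b^s(S)\le\sum_{v\in S}b_v^{\hat x_v}\le0,\qquad \sum_{v\in S}\lambda_vb_v^t\ge\sum_{v\in S}\lambda_vb_v^{x_v}\ge0 .
\]
Let $h^+(\cdot)$ and $h^-(\cdot)$ be the total magnitudes of the positive and of the negative pulls in $S$ at a given threshold. The inequalities above imply
\[
h^+(s)\le h^-(s),\qquad h^-(t)\le(1+\eps)h^+(t).
\]
If $h^+(t)=0$, then $h^-(t)=0$, so $y=t$ on $S$, which contradicts $h^+(s)\le h^-(s)$. So $h^-(s)\ge h^+(s)\ge h^+(t)>0$, and therefore $0<s<t<1$.

For $y_v>t$ we have $\frac{y_v-s}{y_v-t}\ge\frac{1-s}{1-t}$. For $y_v<s$ we have $\frac{t-y_v}{s-y_v}\ge\frac ts$. Thus
\[
(1+\eps)h^+(t)\ \ge\ h^-(t)\ \ge\ \Big(\frac ts\Big)^{p-1}h^-(s)\ \ge\ \Big(\frac ts\Big)^{p-1}h^+(s)\ \ge\ \Big(\frac{t(1-s)}{s(1-t)}\Big)^{p-1}h^+(t).
\]
The function $\ln\frac{a}{1-a}$ has derivative at least $4$ on $(0,1)$. Taking logarithms gives $4(p-1)(t-s)\le\ln(1+\eps)\le\eps$.

The case $x_u<\hat x_u$ follows by exchanging the two objectives. Up to a common factor, the original objective is obtained from the $\lambda$-weighted one by the multipliers $(1+\eps)/\lambda_v\in[1,1+\eps]$.
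\end{proof}

\end{document}
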